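# From Fast Rates Back to Stochastic Mixability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic mixability, which for bounded losses is equivalent to the Bernstein condition, is the standard sufficient condition for empirical risk minimization (ERM) to learn at a fast rate. Mehta and Williamson suggested that it might characterize fast rates. We prove such a characterization for bounded losses, at each fixed distribution. For every Glivenko–Cantelli class, ERM satisfies an exact oracle inequality with confidence term $\log(1/\delta)/n$ if and only if the problem is stochastically mixable relative to its randomized risk minimizers. When the minimizer is unique, this is ordinary stochastic mixability. In that case we also characterize the *expected* excess risk of ERM: above the fast rate associated with the entropy of the class, ERM attains a rate polynomially faster than $1/\sqrt n$ if and only if the local Gaussian complexity does. The classical localization bounds therefore have a converse. For parametric classes with a unique minimizer, the expected excess risk is $O(1/n)$ exactly when the problem is stochastically mixable. The main tool for the expected risk is a Gaussian comparison inequality with small relative error.

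## 1 Introduction

In prediction with expert advice, one property of the loss decides whether learning is fast: constant regret is possible precisely for mixable losses (Vovk, 1998). Statistical learning has instead a collection of sufficient conditions. They include convexity of the class (Lee et al., 1998), the margin condition (Tsybakov, 2004), the Bernstein condition (Bartlett and Mendelson, 2006), and stochastic mixability (van Erven et al., 2012).

Mehta and Williamson (2014) proved that stochastic mixability gives ERM an excess risk of order $(\log n+\log(1/\delta))/n$ over VC-type classes. They proposed that the condition might characterize fast rates for ERM. Van Erven et al. (2015) then showed that for bounded losses it is equivalent to the Bernstein condition, and Grünwald and Mehta (2020) extended the upper bounds to unbounded losses. This paper is about necessity.

Known lower bounds in the absence of these conditions let the distribution vary with the sample size (Lee et al., 1998; Mendelson, 2008; Lecué and Mendelson, 2010). They show that some distribution near $P$ is hard, and leave open how ERM behaves at $P$. The theory of universal rates does fix the distribution, but it classifies function classes by their hardest distributions (Hanneke and Xu, 2025; Hanneke and Moran, 2026).

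Closer to our question, Bartlett and Mendelson (2006), Chatterjee (2014) and van de Geer and Wainwright (2017) locate the excess risk of ERM at a given sample size by a variational formula. They work under Bernstein or curvature assumptions, which are what we wish to deduce. There is also evidence against a converse. Bartlett et al. (2010) give a class on which ERM has rate $O(1/n)$ while the localization bound is of constant order.

The obstacle is masking. A function that violates stochastic mixability beats the risk minimizer on the sample too often, but ERM need not select it. A third function with much smaller excess risk may beat them both. We show that masking only moves the difficulty to a smaller scale of excess risk. Summing over all scales then recovers the condition.

**Contributions.** We first settle the question of Mehta and Williamson for their notion of a fast rate. An oracle inequality of their form holds if and only if the problem is stochastically mixable relative to its randomized minimizers (Theorems 3 and 4). Necessity requires only the uniform law of large numbers, and it extends to the intermediate rates.

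Second, when the minimizer is unique, we bound the expected excess risk of ERM and the local Gaussian complexity in terms of each other (Theorem 7). The result covers parametric, VC-type and nonparametric classes and assumes no convexity or margin condition. It is a converse to the localization theory of Bartlett et al. (2005), Koltchinskii (2006) and Massart and Nédélec (2006).

Third, we deduce that for parametric classes a fast expected rate already forces stochastic mixability (Theorem 9). For VC-type classes this holds up to a logarithm, and some loss is unavoidable (Proposition 10). The sufficiency directions of our theorems use standard arguments. We know of no earlier versions of the necessity directions.

Section 2 gives the setting, and Section 3 treats bounds that hold with high probability. Section 4 proves the Gaussian comparison, which Section 5 applies to the expected risk. Section 6 returns to mixability, and Section 7 discusses what remains open.

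## 2 Stochastic mixability, randomized minimizers, and ERM

### 2.1 The setting

Let $(\ell,\mathcal F,P)$ be a learning problem. Write $\ell_f(z)\in[0,1]$ for the loss of $f\in\mathcal F$ on the observation $z$; any other bound reduces to this one by scaling. Let $f^*$ minimize $P\ell_f$ over $\mathcal F$, and put

$$Z_f=\ell_f-\ell_{f^*},\qquad \mu_f=PZ_f,\qquad s_f=\|Z_f\|.$$

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. An *ERM* is any sequence of measurable rules $\hat f_n\in\mathcal F$ with $P_nZ_{\hat f_n}\le\inf_fP_nZ_f+1/n$. Its expected excess risk is $r_n=\mathbb E\mu_{\hat f_n}$.

For measurability, we assume there is a countable $\mathcal F'\subseteq\mathcal F$ containing $f^*$ such that every $\ell_f$ is a pointwise limit of a sequence of losses from $\mathcal F'$. Suprema of processes are taken over $\mathcal F'$. To bound $\mu_{\hat f_n}$, it suffices to bound $\mu_f$ for all $f\in\mathcal F'$ whose empirical risk is within $2/n$ of the infimum.

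The letter $C$ denotes constants that depend at most on the numbers $p$ and $d$ of Section 2.3. The letter $D$ and the constants in $O(\cdot)$ may depend on the problem.

### 2.2 Stochastic mixability

The problem is *stochastically mixable* if there is an $\eta>0$ with $Pe^{-\eta Z_f}\le1$ for all $f$. This cannot be necessary for fast rates as it stands. A class consisting of two different risk minimizers violates it, yet ERM has zero excess risk on that class. We therefore allow a larger set of comparators,

$$\mathcal K=\bigcap_{\varepsilon>0}\overline{\operatorname{conv}}\{Z_f:\mu_f\le\varepsilon\}\subset L_2(P).$$

The set $\mathcal K$ is closed and convex and contains $0$. Every $K\in\mathcal K$ satisfies $PK=0$ and $|Z_f-K|\le1$ almost surely.

If the loss class is compact in $L_2(P)$, then $\mathcal K$ is the closed convex hull of the excess losses of the risk minimizers. Its elements correspond to drawing a minimizer at random. We say that the minimizer is *unique* if $\mathcal K=\{0\}$. For compact classes this has its usual meaning.

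Throughout, $\kappa\in(0,1]$ and $\alpha=1/(2-\kappa)\in(1/2,1]$. We call the problem *$\kappa$-mixable* (relative to its minimizers) if there is an $\eta_0>0$ such that, for every $f$ with $\mu_f>0$, some $K\in\mathcal K$ satisfies

$$P\exp\bigl(-\eta_0\,\mu_f^{1-\kappa}\,(Z_f-K)\bigr)\le1. \tag{1}$$

With a unique minimizer, this is stochastic mixability when $\kappa=1$. For $\kappa<1$ it is the weak stochastic mixability studied by Mehta and Williamson (2014).

Let $K_f$ be the projection of $Z_f$ onto $\mathcal K$, and let $\Delta_f=\|Z_f-K_f\|$. The next lemma is the equivalence of van Erven et al. (2015), with our comparators.

**Lemma 1 (Bernstein Form).** *The problem is $\kappa$-mixable if and only if, for some $B\ge1$,*

$$\Delta_f^2\le B\mu_f^\kappa\qquad\text{for all }f\in\mathcal F. \tag{2}$$

*Proof.* If $\mu_f=0$, then $Z_f\in\mathcal K$ and $\Delta_f=0$. Otherwise use $1-x+x^2/3\le e^{-x}\le1-x+x^2$ for $|x|\le1$. For $Y=Z_f-K$ and $\eta\in(0,1]$, this gives

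$$\eta PY^2\le\mu_f\ \Longrightarrow\ Pe^{-\eta Y}\le1\ \Longrightarrow\ \eta PY^2\le3\mu_f .$$

By convexity, (1) persists when $\eta_0$ is decreased. So (1) implies (2) with $B=3/\min\{\eta_0,1\}$, and (2) implies (1) with $\eta_0=1/B$. ∎

Bernstein conditions relative to the nearest minimizer appear in Koltchinskii (2006) and Klochkov and Zhivotovskiy (2021). Condition (2) is strictly weaker. For a random sign $\xi$, take $Z_\theta=\theta\xi/4+\theta^4(1-\theta)^4$ with $\theta\in[0,1]$. Then $\Delta_\theta=\mu_\theta\le\theta^4$, while for $\theta\le1/2$ the squared distance to the nearest minimizer is at least $\theta^2/16$.

### 2.3 The complexity of the class

The class is *Glivenko–Cantelli* if $\mathbb E\sup_f|(P-P_n)Z_f|\to0$. Some of our results need a quantitative version of this property. Put

$$S_n(f)=n(P-P_n)Z_f,\qquad \mathcal B(g,r)=\{f\in\mathcal F':\|Z_f-Z_g\|\le r\}.$$

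Let $H:(0,\infty)\to[1,\infty)$ be nonincreasing, with $r^pH(r)$ nondecreasing for some $p\in[0,2)$. The class has *complexity $H$* if the following hold for some $d\ge0$.

- **(H1)** For $0<u\le r$, every subset of $\mathcal B(f^*,r)$ with pairwise distances greater than $u$ has at most $e^{H(u)}(r/u)^d$ elements.
- **(H2)** For all $g\in\mathcal F'$, $r>0$ and $n\ge 1$,
$$\mathbb E\sup_{f\in\mathcal B(g,r)}|S_n(f)-S_n(g)|\le r\sqrt{nH(r)}+H(r).$$

Such a class is Glivenko–Cantelli. Its *base rate* $\rho_n$ is the positive solution of $n\rho=H(\sqrt\rho)$. The monotonicity assumptions give

$$\rho_n\ge1/n,\qquad \rho_{mn}\le m^{-2/(2+p)}\rho_n\quad(m\ge1). \tag{3}$$

The usual entropy conditions imply (H1) and (H2). Let $N(u)$ be the uniform covering number or the $L_2(P)$ bracketing number of $\mathcal B(g,r)$, and let $J(r)=\int_0^r\sqrt{1+\log N(u)}\,du$. The left side of (H2) is at most $C(\sqrt nJ(r)+J(r)^2/r^2)$, by van der Vaart and Wellner (2011, Theorem 2.1; 1996, Lemma 3.4.2). This yields three standard cases.

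| Class | Assumption | $H(r)$ | Order of $\rho_n$ |
|---|---|---|---|
| Parametric | bracketing numbers $N(u)\le(Dr/u)^d$ | $D$ | $1/n$ |
| VC-type | $N(u)\le(D/u)^d$ | $D\log(e+1/r)$ | $(\log n)/n$ |
| Nonparametric | $\log N(u)\le Du^{-p}$ | $D(1+r^{-p})$ | $n^{-2/(2+p)}$ |

A loss class contained in a finite-dimensional vector space also has constant $H$, by Cauchy–Schwarz and a volume argument.

### 2.4 Analysis of ERM

We use Talagrand's inequality in the following form (Bousquet, 2002). Let $\mathcal Y$ be a countable class containing $0$, with $|Y|\le1$ and $PY^2\le v$ for all $Y\in\mathcal Y$. Let $U=\sup_{Y}(P-P_n)Y$. With probability at least $1-e^{-t}$,

$$U\le2\,\mathbb EU+C\bigl(\sqrt{vt/n}+t/n\bigr). \tag{4}$$

Peeling turns this into the familiar upper bound. Appendix A contains the proof.

**Lemma 2 (Localization).** *Let $\mathcal Y$ be a countable class containing $0$. Suppose $|Y|\le1$, $PY\ge0$ and $PY^2\le B(PY)^\kappa$ for all $Y\in\mathcal Y$, where $B\ge1$. Put $A=\mathbb E\sup_Y[(P-P_n)Y-PY/8]$. With probability at least $1-e^{-t}$, every $Y\in\mathcal Y$ with $P_nY\le2/n$ satisfies*

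$$PY\le C\bigl(A+(B(1+t)/n)^\alpha\bigr).$$

## 3 Fast rates with high probability

Our first theorem shows that the confidence term of an oracle inequality determines the mixability of the problem. The complexity term may be any sequence tending to zero.

**Theorem 3 (Mixability Is Necessary and Sufficient).** *For a Glivenko–Cantelli class, the following are equivalent.*

*(a) The problem is $\kappa$-mixable.*

*(b) For some ERM, there are $D<\infty$ and $c_n\to0$ such that, for all $n\ge1$ and $t>0$,*

$$\Pr\bigl\{\mu_{\hat f_n}>c_n+D(t/n)^\alpha\bigr\}\le e^{-t}.$$

*(c) Every ERM has the property in (b).*

*When $\kappa=1$, statement (b) implies (2) with $B=5+16D$, and (2) implies (c) with $D=CB$.*

*Proof.* **(a) implies (c).** Each $K\in\mathcal K$ is an almost sure limit of convex combinations of excess losses. Hence, almost surely,

$$P_nK\ge\inf_gP_nZ_g,\qquad|(P-P_n)K|\le\sup_g|(P-P_n)Z_g|. \tag{5}$$

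Apply Lemma 2 to $\mathcal Y=\{Z_f-K_f:f\in\mathcal F'\}$, which is permitted by Lemma 1. By the first part of (5), any $f$ within $2/n$ of the smallest empirical risk has $P_n(Z_f-K_f)\le2/n$. By the second part, $A\to0$. This proves (c), and (c) clearly implies (b).

**(b) implies (a).** Fix $f$ with $\mu_f>0$, and put

$$u=Z_f-K_f-\mu_f,\qquad v=\|u\|^2=\Delta_f^2-\mu_f^2 .$$

Then $Pu=0$ and $|u|\le2$. If $v\le4\mu_f$, then $\Delta_f^2\le5\mu_f$, so assume $v>4\mu_f$. For $\lambda\ge2$, define a probability measure and a nonnegative, nonincreasing function by

$$dQ_\lambda=(1-u/\lambda)\,dP,\qquad m(\lambda)=\sup_g\bigl(\langle u,Z_g\rangle-\lambda\mu_g\bigr)=-\lambda\inf_gQ_\lambda Z_g .$$

*Step 1: ERM is consistent under $Q_\lambda$.* Let $R_n(Q)=\mathbb E\sup_g|\sum_{i\le n}\epsilon_iZ_g(z_i)|$, where the $z_i$ have law $Q$ and the $\epsilon_i$ are independent signs. By symmetrization, a bounded class is Glivenko–Cantelli under $Q$ exactly when $R_n(Q)=o(n)$.

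The measure $P$ is an equal mixture of $Q_\lambda$ and the probability measure $2P-Q_\lambda$. With probability at least $1/2$, a sample of size $2n$ has at least $n$ points from the first component. Discarding the other terms by Jensen's inequality gives $R_n(Q_\lambda)\le2R_{2n}(P)=o(n)$. So on samples from $Q_\lambda$, the quantity $\langle u,Z_{\hat f_n}\rangle-\lambda\mu_{\hat f_n}$ converges in probability to $m(\lambda)$.

*Step 2: change of measure.* Let $E_n$ be the event in (b) with $t=2nv/\lambda^2$. By Cauchy–Schwarz,

$$Q_\lambda^n(E_n)^2\le(1+v/\lambda^2)^n\,e^{-2nv/\lambda^2}\longrightarrow0 .$$

Together with Step 1, this shows that for every $\zeta>0$ some $g\in\mathcal F$ satisfies

$$\langle u,Z_g\rangle-\lambda\mu_g\ge m(\lambda)-\zeta,\qquad\mu_g\le D(2v/\lambda^2)^\alpha+\zeta .$$

Use this $g$ in the supremum defining $m(2\lambda)$, and let $\zeta\to0$. We obtain

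$$m(\lambda)\le m(2\lambda)+D(2v)^\alpha\lambda^{1-2\alpha}.$$

Since $\alpha>1/2$, we may sum over $\lambda,2\lambda,4\lambda,\dots$ to get

$$m(\lambda)\le m(\infty)+D'v^\alpha\lambda^{1-2\alpha},\qquad D'=\frac{2^\alpha D}{1-2^{1-2\alpha}}. \tag{6}$$

*Step 3: the limit.* Choose $g_j$ within $1/j$ of attaining $m(j)$. Then $\mu_{g_j}\le3/j$. A subsequence of $Z_{g_j}$ converges weakly to some $K$, and $K\in\mathcal K$ because closed convex sets are weakly closed. Therefore $m(\infty)\le\langle u,K\rangle$.

Elements of $\mathcal K$ have mean zero and $K_f$ is a projection, so

$$\langle u,K-K_f\rangle=\langle Z_f-K_f,K-K_f\rangle\le0 .$$

It follows that

$$m(\lambda)-m(\infty)\ge\langle u,Z_f-K_f\rangle-\lambda\mu_f=v-\lambda\mu_f .$$

Take $\lambda=v/(2\mu_f)>2$ in (6). This gives $v^\alpha\le2D'(2\mu_f)^{2\alpha-1}$, that is, $v\le(2D')^{1/\alpha}(2\mu_f)^\kappa$. For $\kappa=1$ we have $D'=4D$, and the bound reads $v\le16D\mu_f$. Since $\Delta_f^2\le v+\mu_f$, condition (2) follows. ∎

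The measures $Q_\lambda$ are only a device of the proof: the hypothesis concerns $P$ alone. For a class of complexity $H$ we can also identify the complexity term.

**Theorem 4 (Exact Oracle Inequality).** *Suppose the class has complexity $H$. The problem is $1$-mixable if and only if some ERM, or equivalently every ERM, has the following property. There is a $D$ such that, for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$P\ell_{\hat f_n}\le P\ell_{f^*}+D\left(\rho_n+\frac{\log n+\log(1/\delta)}{n}\right).$$

Necessity follows from Theorem 3. Sufficiency is proved in Appendix A by a covering argument like that of Mehta and Williamson. For VC-type classes the inequality has exactly the form of theirs. So when the minimizer is unique, the conclusion of their theorem is equivalent to its mixability hypothesis.

## 4 The mix loss and a Gaussian comparison

Theorem 3 uses very small failure probabilities. A bound on $r_n$ gives no access to these, so the expected risk needs a different argument.

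Let $(W_f)_{f\in\mathcal F'}$ be the centered Gaussian process with the covariance of $(Z_f)$. For $\lambda>0$, define

$$\Phi_n(\lambda)=\mathbb E\sup_f\left(\frac{S_n(f)}{\sqrt n}-\lambda\mu_f\right),\qquad\Phi(\lambda)=\mathbb E\sup_f\,(W_f-\lambda\mu_f).$$

These are offset complexities in the spirit of Liang et al. (2015). Both are nonnegative and nonincreasing. Under (H2), the central limit theorem on finite subsets gives

$$\mathbb E\sup_{f\in\mathcal B(g,r)}|W_f-W_g|\le r\sqrt{H(r)}, \tag{7}$$

so $\Phi$ is finite.

Let $\sigma_f$ be the standard deviation of $Z_f$. Restricting the supremum to $\{f,f^*\}$ shows that $\Phi(\lambda)\ge\sigma_f/\sqrt{2\pi}-\lambda\mu_f$. Since $s_f\le\sigma_f+\mu_f$,

$$s_f\le4\bigl(\Phi(\lambda)+\lambda\mu_f\bigr)\qquad\text{for all }\lambda\ge1. \tag{8}$$

This extends from $\mathcal F'$ to $\mathcal F$ by taking limits.

We will pass between $\Phi_n$ and $\Phi$ once at each of infinitely many scales. We therefore need a comparison whose multiplicative constant is close to one. We obtain it by smoothing the maximum with the mix loss of the aggregating algorithm.

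Lindeberg's method with this smoothing is well known (Chatterjee, 2005; Chernozhukov et al., 2013), and is normally used to bound an additive error. Here the stability of the Hessian, as in Bach (2010), lets us absorb the whole error by slightly shrinking one of the sums.

**Lemma 5 (Mix Loss Comparison).** *Let $b\in\mathbb R^N$, $\eta>0$, and*

$$M(x)=\frac1\eta\log\sum_{j=1}^Ne^{\eta(x_j+b_j)}.$$

*Let $X_1,X_2,\dots$ be i.i.d. centered vectors with $\|X_i\|_\infty\le2$, and let $S_n=X_1+\dots+X_n$. Let $W$ be centered Gaussian with the covariance of $X_1$. With $c=e^{-16\eta}$,*

$$\mathbb EM(cS_n)\le\mathbb EM(\sqrt nW),\qquad\mathbb EM(c\sqrt nW)\le\mathbb EM(S_n).$$

*Proof.* Let $q(x)=\nabla M(x)$, a probability vector. The second derivative of $t\mapsto M(x+tv)$ is

$$\eta\operatorname{Var}_{q(x+tv)}(v),\qquad\text{where }\operatorname{Var}_q(v)=\min_a\sum_jq_j(v_j-a)^2 .$$

If $\|v\|_\infty\le\beta$ and $t\in[0,1]$, each ratio $q_j(x+tv)/q_j(x)$ lies in $[e^{-2\eta\beta},e^{2\eta\beta}]$. Hence, for some $\theta$ in the same interval,

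$$M(x+v)=M(x)+q(x)\cdot v+\theta\,\frac\eta2\operatorname{Var}_{q(x)}(v).$$

Now let $U$ and $U'$ be centered, bounded by $\beta$ in sup norm, and of equal covariance. Since $\operatorname{Var}_{q(x)}$ is a quadratic form, it has the same expectation at $U$ and at $U'$. Thus, for every $x$,

$$\mathbb EM(x+e^{-2\eta\beta}U)\le M(x)+e^{-2\eta\beta}\,\frac\eta2\,\mathbb E\operatorname{Var}_{q(x)}(U)\le\mathbb EM(x+U'). \tag{9}$$

Put $T_k=2^{-k}S_{4^kn}$. It is a sum of $4^kn$ independent copies of $U=2^{-k}X_1$. Likewise, $T_{k+1}$ is a sum of $4^kn$ independent copies of $U'=2^{-k-1}(X_1+\dots+X_4)$. These two vectors have equal covariance and are bounded by $4\cdot2^{-k}$.

Let $c_k=\exp(-8\eta2^{-k})$. Replacing one summand at a time by (9), we get for every $a\in(0,1]$

$$\mathbb EM(ac_kT_k)\le\mathbb EM(aT_{k+1}),\qquad\mathbb EM(ac_kT_{k+1})\le\mathbb EM(aT_k).$$

Chaining these inequalities gives

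$$\mathbb EM(c_0\cdots c_{k-1}T_0)\le\mathbb EM(T_k),\qquad\mathbb EM(c_0\cdots c_{k-1}T_k)\le\mathbb EM(T_0).$$

As $k\to\infty$, the product tends to $c$ and $T_k$ converges in law to $\sqrt nW$. The expectations converge because $M$ is Lipschitz and $(T_k)$ is bounded in $L_2$. ∎

A weighted covering argument, given in Appendix B, extends the comparison to the whole class.

**Theorem 6 (Gaussian Comparison).** *Suppose the class has complexity $H$. For all $n\ge1$, $\lambda\ge1$ and $\zeta\in(0,1]$,*

$$\Phi_n(\lambda)\le(1+\zeta)\,\Phi(\lambda/2)+C\zeta^{-2}\sqrt n\,\rho_n,$$

$$\Phi(\lambda)\le(1+\zeta)\,\Phi_n(\lambda/2)+C\zeta^{-2}\sqrt n\,\rho_n .$$

## 5 Characterizing the expected rate of ERM

Define the *local Gaussian complexity* at sample size $x>0$ by

$$\Gamma(x)=\mathbb E\sup_f\left(\frac{W_f}{\sqrt x}-\mu_f\right)=\frac{\Phi(\sqrt x)}{\sqrt x}.$$

It is nonincreasing and depends only on the means and covariances of the excess losses.

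The motivation for the next theorem comes from the Gaussian model. There, $-\Phi'(\lambda)$ is the expected excess risk of ERM at sample size $\lambda^2$, so $\Phi$ is an integral of the learning curve. Related identities appear in Guo et al. (2005) and Pathak and Zhivotovskiy (2026). Such identities rely on exact Gaussian scaling, which empirical processes lack. Theorem 6 takes its place.

**Theorem 7 (Expected Excess Risk).** *Suppose the class has complexity $H$. Every ERM satisfies, for all $n\ge1$,*

$$r_n\le\Gamma(n/16)+C\rho_n .$$

*If the minimizer is unique, then every ERM also satisfies, for all $n\ge1$,*

$$\Gamma(4n)\le C\Bigl(\rho_n+\sum_{j\ge0}2^j\,r_{4^jn}\Bigr).$$

*Proof.* We have $S_n(f)/\sqrt n-\sqrt n\mu_f=-\sqrt nP_nZ_f$, and $\hat f_n$ maximizes this quantity to within $1/\sqrt n$. Evaluating the supremum in $\Phi_n(k\sqrt n)$ at $\hat f_n$ therefore gives, for every $k>0$,

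$$\Phi_n(k\sqrt n)\ge\Phi_n(\sqrt n)-\frac1{\sqrt n}-(k-1)\sqrt n\,r_n . \tag{10}$$

With $k=1/2$, this yields

$$r_n\le\frac{2\,\Phi_n(\sqrt n/2)}{\sqrt n}+\frac2n . \tag{11}$$

For $n\ge4$, the first claim follows from Theorem 6 with $\zeta=1$. For $n<4$ it is trivial by (3).

For the second claim, let $k\ge1$. Apply the second inequality of Theorem 6, then (10), then the first inequality of Theorem 6. The result is

$$\Phi(2\sqrt n)\le(1+\zeta)^2\,\Phi(k\sqrt n/2)+2k\sqrt n\,r_n+C\zeta^{-2}\sqrt n\,\rho_n . \tag{12}$$

Use (12) at the sample sizes $n_j=4^jn$, with $k=8$ and $\zeta_j=(j+1)^{-2}$:

$$\Phi(2\sqrt{n_j})\le(1+\zeta_j)^2\,\Phi(2\sqrt{n_{j+1}})+C2^j\sqrt n\,\bigl(r_{n_j}+(j+1)^4\rho_{n_j}\bigr).$$

The product $\prod_j(1+\zeta_j)^2$ is finite. By (3) and $p<2$, we also have $\sum_j2^j(j+1)^4\rho_{n_j}\le C\rho_n$. Iterating gives

$$\Phi(2\sqrt n)\le C\,\Phi(\infty)+C\sqrt n\Bigl(\rho_n+\sum_{j\ge0}2^jr_{n_j}\Bigr).$$

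It remains to show that $\Phi(\infty)=0$. By (H1), the excess losses are totally bounded in $L_2(P)$. Any limit point of a sequence $Z_{f_j}$ with $\mu_{f_j}\to0$ lies in $\mathcal K=\{0\}$. So for each $r>0$ there is an $\varepsilon>0$ such that $\mu_f\le\varepsilon$ implies $s_f\le r$. By (7),

$$\Phi(\lambda)\le r\sqrt{H(r)}+\mathbb E\bigl(\sup_fW_f-\lambda\varepsilon\bigr)_+ .$$

Let $\lambda\to\infty$, and then $r\to0$. Both terms vanish, the first because $p<2$. ∎

Call $a:[1,\infty)\to(0,\infty)$ a *regular rate* if there are $D$ and $\gamma>1/2$ such that

$$D^{-1}\,\frac xy\le\frac{a(y)}{a(x)}\le D\left(\frac xy\right)^\gamma\qquad\text{for }1\le x\le y .$$

Examples are $a(x)=x^{-\alpha}\log^b(ex)$ with $b\ge0$.

**Corollary 8 (Converse to Localization).** *Suppose the class has complexity $H$ and the minimizer is unique. Let $a$ be a regular rate with $\rho_n=O(a(n))$. The following are equivalent.*

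*(a) Some ERM has $r_n=O(a(n))$.*

*(b) Every ERM has $r_n=O(a(n))$.*

*(c) $\Gamma(n)=O(a(n))$.*

*(d) For every $c>0$, $\ \mathbb E\sup_f[(P-P_n)Z_f-c\mu_f]=O(a(n))$.*

*Moreover, if $\Gamma(n)\asymp a(n)$ and $\rho_n=o(a(n))$, then every ERM has $r_n\asymp a(n)$ as $n\to\infty$.*

*Proof.* Under (a), the series in Theorem 7 is at most $Da(n)\sum_j2^{j(1-2\gamma)}=O(a(n))$. Monotonicity of $\Gamma$ and regularity of $a$ then give (c).

The expectation in (d) equals $\Phi_n(c\sqrt n)/\sqrt n$. By Theorem 6, it is at most $c\,\Gamma(c^2n/4)+C\rho_n$ once $c\sqrt n\ge1$. So (c) implies (d). By (11), (d) implies (b), and (b) clearly implies (a).

For the last claim, (12) with $\zeta=1$ reads

$$\Gamma(4n)\le k\,\Gamma(k^2n/4)+k\,r_n+C\rho_n .$$

For $k\ge2$, the first term on the right is at most $Dk^{1-2\gamma}a(n)$. For a large fixed $k$ it is at most $\Gamma(4n)/2$, and the lower bound on $r_n$ follows. ∎

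Statement (d) implies $\mathbb E\sup_{\mu_f\le\varepsilon}(P-P_n)Z_f\le2c\varepsilon$ for all $\varepsilon\ge Da(n)$. This is the fixed-point condition of the classical upper bounds. Under the hypotheses of the corollary, any regular rate that ERM attains can therefore be proved by localization.

## 6 Stochastic mixability from the expected rate

By (8), decay of $\Phi$ controls the variance of each excess loss. This leads back to mixability.

**Theorem 9 (Expected Rates Force Mixability).** *Suppose the class has complexity $H$ and the minimizer is unique.*

*(i) Suppose $\rho_n=O(n^{-\alpha})$ and some ERM has $r_n=O(n^{-\alpha})$. Then the problem is $\kappa$-mixable. Moreover, there is a $D$ such that every ERM satisfies $\mu_{\hat f_n}\le D((1+t)/n)^\alpha$ with probability at least $1-e^{-t}$, for all $n$ and $t$.*

*(ii) Suppose $H$ is bounded. Then $r_n=O(n^{-\alpha})$ if and only if the problem is $\kappa$-mixable. In particular, $r_n=O(1/n)$ if and only if it is stochastically mixable.*

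*(iii) Suppose the class is of VC type and $r_n=O((\log n)^b/n)$ for some $b\ge1$. Then $s_f^2\le D\mu_f\log^b(e/\mu_f)$ whenever $\mu_f>0$.*

*Proof.* (i) Corollary 8 gives $\Phi(\lambda)\le D\lambda^{1-2\alpha}$ for $\lambda\ge1$. For $\mu_f>0$, take $\lambda=\mu_f^{-1/(2\alpha)}$ in (8). This gives $s_f\le D\mu_f^{\kappa/2}$, which is (2). The tail bound follows from Lemma 2 applied to $\{Z_f:f\in\mathcal F'\}$, together with Corollary 8(d).

(ii) One direction is (i). For the other, assume (2). By Theorem 7, it suffices to show that $\Phi(\lambda)\le Dr$, where $r=\lambda^{1-2\alpha}$. Note that $\lambda r^{2/\kappa}=r$.

Let $M_j$ be the supremum of $W$ over $\mathcal B(f^*,2^jr)$. By (7) and Gaussian concentration, $\mathbb EM_j^4\le D(2^jr)^4$. If $j\ge1$ and $s_f>2^{j-1}r$, then (2) gives

$$\lambda\mu_f\ge y_j:=B^{-1/\kappa}4^{j-1}r .$$

Using $(x-y)_+\le x^4/y^3$, we conclude that

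$$\Phi(\lambda)\le\mathbb EM_0+\sum_{j\ge1}\mathbb E(M_j-y_j)_+\le Dr\sum_{j\ge0}4^{-j}.$$

(iii) Corollary 8 gives $\Phi(\lambda)\le D\lambda^{-1}\log^b(e\lambda)$. Take $\lambda^2=\mu_f^{-1}\log^b(e/\mu_f)$ in (8). ∎

For VC-type classes, part (i) applies to every $\kappa<1$. Consider binary classification over a VC class with a unique minimizer. There $s_f^2=P(f\ne f^*)$, so an expected rate $O(n^{-1/(2-\kappa)})$ at a single distribution forces the margin inequality $P(f\ne f^*)\le B\mu_f^\kappa$ on the whole class.

At $\kappa=1$, the condition on the base rate cannot be dropped. The following is proved in Appendix C.

**Proposition 10 (The Base Rate Matters).** *There is a VC-type problem with a unique minimizer that is not stochastically mixable, although every ERM has $r_n=O(1/n)$.*

## 7 Discussion

For bounded losses, stochastic mixability relative to the randomized minimizers is exactly what ERM needs for a fast rate with high probability. When the minimizer is unique, both terms of the classical excess risk bound are necessary. The confidence term determines the mixability exponent. Above the base rate, the expected excess risk determines the local Gaussian complexity. One consequence is that, in this range, two problems with the same means and covariances of excess losses admit the same regular rates.

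Three questions remain. First, Theorems 3 and 4 allow any set of minimizers, but our characterization of the *expected* rate does not. The natural quantity in general is $\Phi(\lambda)-\Phi(\infty)$. Controlling it down to the base rate appears to need a finer Gaussian approximation than Theorem 6.

Second, below the base rate the sample can contain small clusters that have no Gaussian counterpart, as in Proposition 10. A characterization in that range would have to account for them.

Third, all of our proofs use boundedness. For unbounded losses, stochastic mixability and the Bernstein condition differ (van Erven et al., 2015), and we do not know what condition characterizes fast rates there.

## A Proofs of the upper bounds

*Proof of Lemma 2.* For $0<x\le1$, let $U_x=\sup\{(P-P_n)Y:PY\le2x\}$. Then $\mathbb EU_x\le A+x/4$, and the functions involved have $PY^2\le2Bx^\kappa$.

Put $t_x=cnx^{2-\kappa}/B$ for a small universal constant $c\le1/16$. By (4), with probability at least $1-e^{-t_x}$,

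$$U_x\le2A+5x/8 .$$

Suppose $x\ge16A$ and $t_x\ge1$. The latter implies $2/n\le x/8$. On the event above, every $Y$ with $x<PY\le2x$ then has $P_nY>x/4>2/n$.

Let $x_0$ be the smallest positive number with $x_0\ge16A$ and $t_{x_0}\ge1+t$. Take a union bound over the values $x=2^jx_0\le1$. The failure probability is at most $\sum_{j\ge0}e^{-2^j(1+t)}\le e^{-t}$. Outside the failure event, $P_nY\le2/n$ implies $PY\le x_0$. ∎

**A net.** The remaining arguments share one construction. Put $\varepsilon=\sqrt{\rho_n}$ and $h=n\rho_n=H(\varepsilon)\ge1$. Let $G$ be a maximal subset of $\mathcal F'$ with pairwise distances greater than $\varepsilon$. By (H1) and $\varepsilon\ge n^{-1/2}$, we have $|G|\le e^hn^{d/2}$. Let $\pi$ send each $f\in\mathcal F'$ to a nearest point of $G$, which is within distance $\varepsilon$.

For $T=S_n$ or $T=\sqrt nW$, define

$$\omega_T(g)=\sup_{f\in\mathcal B(g,\varepsilon)}|T(f)-T(g)|.$$

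By (H2) and (7), $\mathbb E\omega_T(g)\le2h$. Each increment in the supremum has variance at most $n\varepsilon^2=h$. Apply (4) when $T=S_n$, and Gaussian concentration when $T=\sqrt nW$. For a universal constant $C_0$, this gives

$$\Pr\{\omega_T(g)>C_0(h+t)\}\le e^{-t}\qquad(t>0). \tag{13}$$

*Proof of sufficiency in Theorem 4.* Assume (2) with $\kappa=1$, and let $t=\log(2|G|/\delta)$. In each cell $\pi^{-1}(g)$, choose $g'$ whose excess risk is within $1/n$ of the infimum over the cell. By (13) and Bernstein's inequality, with probability at least $1-\delta$, every $g\in G$ satisfies

$$\omega_{S_n}(g)\le C_0(h+t),\qquad(P-P_n)(Z_{g'}-K_{g'})\le C\Bigl(\sqrt{B\mu_{g'}t/n}+t/n\Bigr).$$

Let $f\in\pi^{-1}(g)$ be within $2/n$ of the smallest empirical risk. By (5), $P_n(Z_f-K_{g'})\le2/n$. Therefore

$$\begin{aligned}\mu_f&=P_n(Z_f-K_{g'})+(P-P_n)(Z_f-Z_{g'})+(P-P_n)(Z_{g'}-K_{g'})\\&\le\frac{C(h+t)}n+C\sqrt{\frac{B(\mu_f+1/n)\,t}{n}} .\end{aligned}$$

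Solving for $\mu_f$ gives $\mu_f\le CB(h+t)/n$. Finally, $t\le h+\frac d2\log n+\log(2/\delta)$. ∎

## B Proof of Theorem 6

We use the net of Appendix A. Let $(T,T')$ be $(S_n,\sqrt nW)$ or $(\sqrt nW,S_n)$, and let $\tau=\zeta/10$.

**Step 1: weights.** List $G$ as $g_1,g_2,\dots$ in order of increasing $s_g$, and put $L(g_j)=2\log(j+1)$. Then $\sum_ge^{-L(g)}\le1$.

If $\pi f=g_j$, then $g_1,\dots,g_j$ all lie in $\mathcal B(f^*,s_f+\varepsilon)$. By (H1), $j\le e^h(1+s_f/\varepsilon)^d$, and so

$$L(\pi f)\le4h+2d\log(1+\sqrt n\,s_f). \tag{14}$$

Apply (13) with $t+L(g)$ in place of $t$, take a union bound, and integrate. For each of the two processes, this gives

$$\mathbb E\max_{g\in G}\bigl(\omega_T(g)-C_0L(g)\bigr)\le2C_0h . \tag{15}$$

**Step 2: comparison on the net.** Put $\eta=\tau/16$, and define

$$\beta_f=-\tfrac12\sqrt n\,\lambda\mu_f,\qquad\beta'_g=\sup_{\pi f=g}\beta_f-C_0L(g),\qquad b_g=\beta'_g-L(g)/\eta .$$

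Let $M$ be the function of Lemma 5 on $\mathbb R^G$, with these $b_g$. Since $\sum_ge^{-L(g)}\le1$,

$$\max_g(x_g+b_g)\le M(x)\le\max_g(x_g+\beta'_g).$$

The summands of $S_n$ are centered and bounded by $2$, so Lemma 5 applies with $c=e^{-\tau}$. Using (15) in the first and last inequalities,

$$\begin{aligned}
&\mathbb E\sup_f\bigl[e^{-\tau}T(f)+\beta_f-(2C_0+1/\eta)L(\pi f)\bigr]\\
&\qquad\le2C_0h+\mathbb E\max_g\bigl[e^{-\tau}T(g)+b_g\bigr]\\
&\qquad\le2C_0h+\mathbb EM(e^{-\tau}T)\\
&\qquad\le2C_0h+\mathbb EM(T')\\
&\qquad\le2C_0h+\mathbb E\max_g\bigl[T'(g)+\beta'_g\bigr]\\
&\qquad\le4C_0h+\mathbb E\sup_f\bigl[T'(f)+\beta_f\bigr].
\end{aligned}$$

**Step 3: absorbing the weights.** For $x\ge0$ and $a\in(0,1]$, we have $\log(1+x)\le ax+\log(1/a)$. Take $a$ to be a small multiple of $\tau^2$. Then (14) and (8) give

$$\begin{aligned}(2C_0+1/\eta)L(\pi f)&\le\tau\sqrt n\,s_f+Ch/\tau^2\\&\le4\tau\sqrt n\bigl(\Phi(\lambda)+\lambda\mu_f\bigr)+Ch/\tau^2 .\end{aligned}$$

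Since $\tau\le1/10$, we have $1/2+4\tau\le e^{-\tau}$. Substitute into Step 2 and divide by $\sqrt n$:

$$e^{-\tau}\,\mathbb E\sup_f\Bigl[\frac{T(f)}{\sqrt n}-\lambda\mu_f\Bigr]\le\mathbb E\sup_f\Bigl[\frac{T'(f)}{\sqrt n}-\frac\lambda2\mu_f\Bigr]+4\tau\Phi(\lambda)+\frac{C\sqrt n\,\rho_n}{\tau^2}.$$

When $T=S_n$, use $\Phi(\lambda)\le\Phi(\lambda/2)$ and $e^\tau(1+4\tau)\le1+\zeta$. This gives the first inequality of the theorem. When $T=\sqrt nW$, move $4\tau\Phi(\lambda)$ to the left and use $(e^{-\tau}-4\tau)^{-1}\le1+\zeta$. This gives the second. ∎

## C Proof of Proposition 10

Let $z=(U,\xi)$, with $U$ uniform on $[0,1)$ and $\xi$ an independent random sign. Put $\nu_m=2^{-m+m^{3/4}}$. The losses are $\ell_{f^*}=1/2$ and the functions $(1+Y)/2$, where $Y$ ranges over

$$Y_I=\nu_m+2^{-m}-\mathbf 1\{U\in I\},\qquad Y'_m=2^{-m}+\sqrt{m^{1/8}2^{-m}}\;\xi .$$

Here $m\ge m_*$, and $I$ is any dyadic interval of length $2^{-m}$. Take $m_*$ so large that, for $m\ge m_*$, these functions are bounded by $1$, the sequence $\nu_m$ decreases, and $2e\,2^{-m^{3/4}}\le1/2$.

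The class is countable and of VC type. All these $Y$ have positive mean, and $\|Y\|\to0$ as $PY\to0$, so the minimizer is unique. The problem is not stochastically mixable, because $P(Y'_m)^2/PY'_m\ge m^{1/8}$.

Call $-nP_nY$ the *gain* of $Y$ and $nPY$ its *cost*. The choice of an ERM has gain within $2$ of the supremum, and so has gain at least $-2$. We must show that its expected cost is bounded.

Let $n$ be large and $\Lambda=\log_2n$. Let $m_0$ be the least $m$ with $n\nu_m\le1$. Then $m_0\sim\Lambda$ and $n\nu_{m_0}>1/2$. Put $k=\lfloor m_0^{1/4}\rfloor$, and let $N_I$ count the sample points in $I$. Call an event *rare* if its probability is $O(\exp(-c\Lambda^{1/8}))$ for some $c>0$.

*Step 1: some function has a large gain.* At level $m_0$, we have $\Pr\{N_I\ge k-1\}\ge\frac12(n2^{-m_0}/k)^{k-1}$. Hence

$$2^{m_0}\Pr\{N_I\ge k-1\}\ge2^{m_0^{3/4}}(2k)^{-k}\ge\Lambda .$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So the probability that all counts at this level are below $k-1$ is at most the product of the individual probabilities, which is at most $e^{-\Lambda}$. Outside this rare event, some $Y_I$ has gain at least $k-3$, and ERM has gain at least $k-5$.

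*Step 2: the functions $Y'_m$.* Suppose $Y'_m$ has cost $x\ge1$, so that $m\le\Lambda$. Its gain is at most

$$\sqrt{xR}-x\le R/4,\qquad\text{where }R=\frac{\Lambda^{1/8}}{n}\Bigl(\sum_i\xi_i\Bigr)^2 .$$

By Hoeffding's inequality, the event $R>k$ is rare. So outside a rare event, no such function is selected.

*Step 3: intervals with cost in $(1,\Lambda^2]$.* Their levels satisfy $\Lambda-2\log_2\Lambda\le m<m_0$. The probability that some interval at level $m$ has $N_I\ge k+2$ is at most

$$2^m(n2^{-m})^{k+2}\le2^m\bigl(\Lambda^22^{-m^{3/4}}\bigr)^{k+2}\le\Lambda^{2k+4}\,2^{-m^{3/4}} .$$

The union over these levels is rare. Outside it, the gain of such a function is at most $k+1$ minus its cost. By Step 1, it can be selected only if its cost is at most $6$.

*Step 4: costs above $\Lambda^2$.* Selecting such a $Y'_m$ requires $R\ge\Lambda^2/4$, which has probability $O(1/n)$. Selecting such a $Y_I$ requires $N_I\ge j:=\lceil n\nu_m/2\rceil$. For one interval, this has probability at most

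$$(en2^{-m}/j)^j\le2^{-\Lambda^2/2}.$$

There are at most $2^{m_0}\le n^2$ intervals to consider, so the total probability is again $O(1/n)$.

The cost never exceeds $n$. By the four steps, its expectation is at most $6+\Lambda^2\,O(e^{-c\Lambda^{1/8}})+O(1)$. This is bounded, so $r_n=O(1/n)$. ∎
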